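# On the Arity of Reducing Half-spaces to Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction from learning half-spaces to learning thresholds turns blocks of examples into numbers. We determine how large the blocks must be. For half-spaces through the origin over a grid $\mathcal X^d$, the answer is exactly $d-1$. With blocks of this size, the number of threshold problems can be made independent of $|\mathcal X|$. With blocks of $d-2$ examples, $n$ threshold problems require $\Omega(d\log|\mathcal X|/\log n)$ adaptive rounds on large grids, and for fixed $d$ this many rounds suffice even with single examples. Local privacy has the same transition. For fixed $d$, a polylogarithmic number of users can learn half-spaces in one round if each holds $d-1$ examples, but they need $\Theta(\log|\mathcal X|/\log\log|\mathcal X|)$ rounds if each holds one example fewer.

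**Keywords:** Differential Privacy, Computational Learning Theory, Half-spaces, Thresholds, Round Complexity

## 1. Introduction

Thresholds are among the best understood classes in private learning, so it is attractive to build other private learners out of them. Huang et al. (2024) proposed such a construction for half-spaces over $\mathcal X^d$. They assign angles to each example and solve one threshold problem for each of the $d-1$ spherical coordinates. Nissim et al. (2025) showed that this algorithm is not private, and gave a correct reduction of a different kind. In theirs, every number passed to the one-dimensional algorithm is computed from a large block of examples.

This difference raises a question about the original idea. In the plane, a single example does determine a useful angle. Is there a better way to turn single examples into numbers in higher dimensions? If not, how many examples must go into each number? We call this quantity the *arity* of the reduction. It matters when the data are spread over users who trust no one, since each number must then be computed from one user's examples. We prove the following.

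**Main result: (informal)** Fix $d\ge 3$ and the accuracy, and let $|\mathcal X|$ grow.

1. With arity $d-1$, half-spaces can be learned properly and agnostically from a constant number of threshold problems, in $d+1$ rounds (Theorem 10). In the realizable case, one round of $\mathrm{polylog}|\mathcal X|$ problems also suffices (Theorem 12).
2. With any arity from $1$ to $d-2$, the number of rounds needed with $n$ threshold problems is $\Theta(\log|\mathcal X|/\log n)$, for $\log^3|\mathcal X|\le n\le|\mathcal X|^{1/120}$ (Theorems 16 and 17).
3. The same transition holds for locally private protocols, where the arity is the number of examples per user (Corollary 18).

Thus the plane is the last dimension in which boundedly many threshold problems on single examples are enough. The constants in our upper bounds are exponential in a polynomial of $d$, and we do not improve the sample complexity in the central model. The constants in our lower bound are absolute.

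### 1.1. Related Work

#### 1.1.1. Privately Learning Thresholds

Bun et al. (2015) proved that three private tasks are equivalent: properly learning thresholds, finding an interior point, and estimating a distribution function. Cohen et al. (2023) solved them with $\tilde O(\log^*|\mathcal X|)$ examples. We therefore model a threshold problem as a request for an approximate quantile.

#### 1.1.2. Privately Learning Half-spaces

Beimel et al. (2019) and Kaplan et al. (2020) choose one coordinate at a time by optimizing a score of the whole sample. Nissim et al. (2025) instead find interior points of numbers computed from blocks of $\tilde O(d^5)$ examples. Karni and Tsfadia (2026) use blocks of $\tilde O(d^2)$ examples, with a relabeling step between coordinates. These works aim at the total sample size and give no lower bound on the block size.

### 1.2. Other Related Works

Local privacy is closely tied to statistical queries (Kasiviswanathan et al. (2011)). Daniely and Feldman (2019) and Dagan and Feldman (2020) proved lower bounds for half-spaces with one round and one example per user, and the latter asked about more rounds. The one-round obstacle appears already in dimension three, by the discrepancy bound of Hatami et al. (2020).

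The closest work on arity is by Feldman and Ghazi (2017). They showed that statistical queries on $k+1$ examples can be exponentially stronger than queries on $k$ examples, using hyperplanes over a finite field. We share their intuition that a block must be able to span a hidden hyperplane. Their separation does not hold for half-spaces, which can be learned from polynomially many queries on single examples (Blum et al. (1998)). In our setting the arity governs the number of rounds. Sharan et al. (2019) found a related limit on how quickly precision can be gained, for linear regression with bounded memory.

### 1.3. Organizations

Section 2 defines the models and collects tools. Section 3 gives the two algorithms of arity $d-1$, followed by matching bounds for smaller arities. Section 4 concludes.

## 2. Preliminaries

Let $d\ge2$, $\mathcal X=\{x\in\mathbb Z:|x|\le X\}$ with $X\ge1$, $N=|\mathcal X|$ and $\mathcal Z=\mathcal X^d\times\{-1,1\}$. Logarithms are in base 2. For $a\ne0$, let $h_a(x)=1$ if $\langle a,x\rangle\ge0$, and $h_a(x)=-1$ otherwise. A distribution $D$ on $\mathcal Z$ is *realizable* if some $h_a$ has error zero. A *block* consists of $k$ independent examples from $D$, and $D^k[\phi]$ denotes the mean of a function $\phi$ of a block. The *mass* of a set is its probability under $D$. We set $\rho=1/(4\sqrt d)$.

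### 2.1. Threshold Queries

**Definition 1 (Threshold Query)** *A threshold query of arity $k$ consists of a function $f:\mathcal Z^k\to\mathbb R$, a level $p\in[0,1]$ and a tolerance $\tau>0$. A valid answer is any real $s$ with $\Pr_{D^k}[f<s]\le p+\tau$ and $\Pr_{D^k}[f\le s]\ge p-\tau$.*

**Definition 2 (Reduction)** *A reduction of size $n$ accesses $D$ only through at most $n$ threshold queries, each of tolerance at least $1/n$. It has $r$ rounds if the queries form $r$ batches, each chosen from its coins and the answers to earlier batches. It $\alpha$-learns half-spaces if, for every realizable $D$ and every valid way of answering, it outputs a hypothesis of error at most $\alpha$ with probability at least $2/3$.*

The function $f$ is arbitrary, and the hypothesis need not be a half-space. For an integer $1/\tau$, let $Net(f,\tau)$ be the list of answers at the levels $0,\tau,2\tau,\dots,1$ with tolerance $\tau$. It is obtained in one round.

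**Lemma 3** *(i) $Net(f,\tau)$ meets every closed interval $I$ with $\Pr[f\in I]>3\tau$. (ii) If $s$ occurs $c$ times in $Net(f,\tau)$, then $|c\tau-\Pr[f=s]|\le3\tau$.*

**Proof** If $\Pr[f<s]+\tau<p<\Pr[f\le s']-\tau$, the answer at level $p$ must lie in $[s,s']$. This gives (i) and the lower bound on $c$. The answer $s$ is valid only for $p$ in an interval of length $\Pr[f=s]+2\tau$, which gives the upper bound. ■

### 2.2. Local Privacy

**Definition 4 (Local Protocol)** *A protocol of arity $k$ and size $n$ has $n$ users with independent blocks, and public coins. In each round, all users simultaneously broadcast messages from a countable set. A message may depend on the sender's block and private coins, and on all earlier rounds. The output is computed from the transcript. The protocol is $\epsilon$-private if, for fixed public coins and fixed messages of the others, changing a user's block changes the probability of each sequence of her messages by a factor of at most $e^\epsilon$.*

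Learning by a protocol is defined as for reductions. The next lemma is a standard use of the frequency estimator of Bassily and Smith (2015).

**Lemma 5** *For $\epsilon\le1$, a reduction of arity $k$ and size $n$ can be simulated, with failure probability at most $1/3$, by an $\epsilon$-private protocol with the same arity and rounds and with size $\mathrm{poly}(n,kd\log N,1/\epsilon)$.*

**Proof** Arrange the values of a query $f$ in a binary tree of intervals, of depth $O(kd\log N)$. Assign fresh users to each level. A user receives public random signs $\chi_I$ for the intervals of her level, and reports the sign of her own interval by randomized response. Her report times $\chi_I$ has mean $\tanh(\epsilon/2)\Pr[f\in I]$. By Hoeffding's inequality and a union bound, polynomially many users give the distribution function of $f$ to within $1/n$. This determines a valid answer. ■

### 2.3. Radial Isotropic Position

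The following is due to Kent and Tyler (1988); see also Barthe (1998) and Forster (2002).

**Lemma 6 (Radial Isotropy)** *Let $\mu$ be a finitely supported distribution on $\mathbb R^i\setminus\{0\}$ with $\mu(W)<\dim(W)/i$ for every nonzero proper subspace $W$. There is an invertible $A$ such that $u(x)=Ax/\|Ax\|_2$ satisfies $\mathbb E_\mu[uu^\top]=I/i$.*

To meet the hypothesis we pass to a subspace, as in Diakonikolas et al. (2021). For a set $R$ of examples, $R\cap V$ denotes those whose point lies in $V$.

**Lemma 7** *Let $R$ be a set of examples with nonzero points and positive mass. There is a subspace $V$ such that $R'=R\cap V$ has mass at least $(2d)^{-d}D(R)$, and every proper subspace of $V$ holds less than a $1/(2d)$ fraction of this mass.*

**Proof** Take $V$ of least dimension subject to $D(R\cap V)\ge(2d)^{\dim V-d}D(R)$. ■

## 3. Reducing Half-spaces to Thresholds

### 3.1. Learning With Blocks of $d-1$ Examples

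We build a partition of the domain in which no half-space cuts cells of large total mass. The partition uses coordinates adapted to $D$. We find them by Gaussian elimination, replacing each multiplier by a quantile of the multipliers of random blocks. A *frame* is a sequence of linear forms $\ell_1,\ell_2,\dots$ in which $\ell_j(x)-x_j$ depends only on $x_1,\dots,x_{j-1}$.

> **Algorithm 1:** $MakeCells(\alpha)$
>
> Set $1/\tau=\lceil2/\alpha\rceil^{d^C}$ for a large absolute constant $C$. Run steps 1–3 in parallel for every ordering of the coordinates and every $i\in\{1,\dots,d\}$.
>
> 1. Start with the frame $\ell_1=x_1$.
> 2. For $j=2,\dots,d$, let $t=\min(j-1,i)$ and treat all current frames in one round:
>    - For a block with points $x^1,\dots,x^{d-1}$, let $\hat w\in\mathbb R^t$ solve $x^q_j=\sum_{l\le t}\hat w_l\ell_l(x^q)$ for $q\le t$. Set $\hat w=0$ if this system is singular.
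>    - For every $w\in\prod_{l\le t}Net(\hat w_l,\tau)$, create an extension of the frame by $\ell_j=x_j-\sum_{l\le t}w_l\ell_l$.
> 3. For every complete frame and all $j\neq l$, compute $Net(\ell_j/\ell_l,\tau)$ on single examples, reading a ratio with zero denominator as $0$. Record the forms $\ell_l$ and $\ell_j-s\ell_l$ for all $s$ in this net.
>
> Return the *cells*, which are the classes of points on which every recorded form has a fixed sign in $\{-,0,+\}$.

For the analysis, fix any set $R$ of examples with nonzero points and $D(R)\ge\alpha/4$. It may depend on the answers. Take $V$ and $R'$ from Lemma 7, let $i=\dim V$, and order the coordinates so that $x_1,\dots,x_i$ are coordinates on $V$.

Apply Lemma 6 to $D$ conditioned on $R'$. After multiplying $A$ on the left by an orthogonal matrix, we may assume that it is lower triangular with diagonal $\lambda_1,\dots,\lambda_i>0$. Write $g(x)=A(x_1,\dots,x_i)^\top$ and $u=g/\|g\|_2$. For a unit vector $v$, the variable $\langle v,u\rangle^2$ is at most $1$ and has conditional mean $1/i$. Hence

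$$D\{(x,y)\in R':|\langle v,u(x)\rangle|\ge\rho\}\ge D(R')/(2d).\tag{1}$$

Some frame recovers $A$, up to the scales $\lambda_l$ and a bounded distortion.

**Lemma 8** *Let $\kappa=d\rho^{-d}$. Algorithm 1 creates a frame with the following properties.*

- *For $j\le i$, $g_j=\sum_{l\le j}E_{jl}\lambda_l\ell_l$, where $E_{jj}=1$ and $|E_{jl}|\le\kappa^{j-1}$.*
- *For $j>i$, $\ell_j$ vanishes on $V$.*

**Proof** For $t\le i$, call $t$ examples *regular* if they lie in $R'$ and the first $t$ coordinates of their vectors $u$ form a matrix with determinant at least $\rho^t$ in absolute value. Draw the examples one at a time. At each draw apply (1) to a unit vector that is supported on the first $t$ coordinates and orthogonal to the earlier rows. This shows that $t$ examples are regular with probability at least $(D(R')/(2d))^t>3\tau$.

We use induction on $j$, starting from $g_1=\lambda_1\ell_1$. Let $2\le j\le i$. Since $A$ is triangular, $g_j=\lambda_j(x_j-\sum_{l<j}w_l^*\ell_l)$ for some $w^*$. On $j-1$ regular examples, Cramer's rule and Hadamard's inequality give $g_j=\sum_{q<j}c_qg_q$ with $|c_q|\le\rho^{-d}$. The system for $\hat w$ is then nonsingular. Substituting the induction hypothesis yields

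$$|\hat w_l-w_l^*|=\frac{\lambda_l}{\lambda_j}\Big|\sum_{l\le q<j}c_qE_{ql}\Big|\le\kappa^{j-1}\frac{\lambda_l}{\lambda_j}.$$

By Lemma 3(i), the net of $\hat w_l$ contains some $w_l$ within the same bound of $w_l^*$. The extension by this $w$ has $E_{jl}=\lambda_j(w_l-w_l^*)/\lambda_l$, as required.

For $j>i$, we have $x_j=\sum_{l\le i}w_l^*\ell_l$ on $V$ for some $w^*$. Any $i$ regular examples give $\hat w=w^*$, so each $w^*_l$ occurs in its net. ■

**Lemma 9** *For every distribution $D$ and every $a$, the cells on which $h_a$ is not constant have total mass less than $\alpha/4$.*

**Proof** Suppose not, and let $R$ consist of the examples in these cells. The origin is a cell by itself, so the discussion above applies to $R$. Take the frame of Lemma 8 and put $z(x)=(\lambda_l\ell_l(x))_{l\le i}$. Then $g=Ez$. Since $E$ is unit triangular with entries at most $\kappa^d$, both $\|E\|$ and $\|E^{-1}\|$ are at most some $\Gamma=2^{\mathrm{poly}(d)}$.

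On $V$, write $\langle a,x\rangle=\langle c,z(x)\rangle$, and let $\omega=\rho/(d\Gamma^2)$. By (1) in the direction $E^{-\top}c$, at least a $1/(2d)$ fraction of $R'$ satisfies

$$|\langle c,z\rangle|\ge d\omega\|c\|_2\|z\|_2.\tag{2}$$

This also holds when $c=0$.

Classify these examples by an index $l$ maximizing $|z_l|$, and by intervals of length $\omega$ containing the ratios $z_j/z_l\in[-1,1]$. There are $2^{\mathrm{poly}(d)}$ classes, so some class $T$ has mass more than $6d\tau$. For each $j\le i$ other than $l$, consider the smallest interval containing the values of $\ell_j/\ell_l$ on $T$. By Lemma 3(i) it contains net points. Let $s_j^-$ and $s_j^+$ be the first and the last. By the same lemma, the ratio lies outside $[s_j^-,s_j^+]$ on a part of $T$ of mass at most $6\tau$. So some point $x$ of $T$ has all its ratios in these intervals.

Let $x'$ lie in the cell of $x$, and write $z=z(x)$ and $z'=z(x')$. The forms $\ell_{i+1},\dots,\ell_d$ cut out $V$, so $x'\in V$. Moreover, $z'_l$ has the sign of $z_l$, and $\|z'/z'_l-z/z_l\|_2\le\sqrt d\,\omega$. By (2), $\langle a,x'\rangle$ and $\langle a,x\rangle$ have the same sign. Hence $h_a$ is constant on the cell of $x$, contrary to the definition of $R$. ■

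**Theorem 10** *There is a reduction of arity $d-1$, with $d+1$ rounds and size $(2/\alpha)^{\mathrm{poly}(d)}$, that for every distribution $D$ outputs a half-space whose error is within $\alpha$ of the best possible. The same holds with any finite subset of $\mathbb R^d$ in place of $\mathcal X^d$.*

**Proof** Algorithm 1 takes $d$ rounds and records $F=(2/\alpha)^{\mathrm{poly}(d)}$ forms, which define at most $(2F+1)^d$ cells. In one more round, use Lemma 3(ii) to estimate the masses of all pairs of a cell and a label, with total error at most $\alpha/4$. Place each estimated mass on one point of its cell. By Lemma 9, this weighted sample gives the error of every half-space to within $\alpha/2$. Output a minimizer. No step used the grid structure. ■

### 3.2. Learning In One Round

With $\mathrm{polylog}\,N$ queries, interaction can be removed entirely. The idea is that $d-1$ examples and one public vector form a basis. After guessing the lengths of the basis vectors, many blocks arrive at the same geometry without communicating. In this subsection, $D$ is realizable and constants depend on $d$ and $\alpha$.

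A *witness* is a pair $(S,y)$ with $S\subseteq\mathcal X^d$ and $y\in\{-1,1\}$. We identify subsets of $\mathbb R^d$ with their intersections with the grid. The witness *refutes* $h$ if $h=-y$ throughout $S$.

Two norms are *$K$-close* if each is at most $K$ times the other. For each subspace $V$ spanned by grid points, fix a maximal set $\mathcal N_V$ of Euclidean norms on $V$, no two of which are 2-close. Every Euclidean norm on $V$ is 2-close to a member. For constant $K$, only $O(1)$ members are $K$-close to a given Euclidean norm. Indeed, in an orthonormal basis of that norm they form a separated subset of a fixed compact set of matrices.

For each member, partition its unit sphere into $O(1)$ pieces of diameter less than $\rho/4$. We call the cones over these pieces, without the origin, its *sectors*. Let $K$ be a large constant and $L$ a large constant multiple of $\lceil\log N\rceil$.

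> **Algorithm 2:** $MakeWitnesses\big((x^1,y^1),\dots,(x^{d-1},y^{d-1})\big)$
>
> Consider the sequences $(x^1,\dots,x^t)$ for $1\le t\le d-1$, and the sequence $(x^1,\dots,x^{d-1},e_1)$. For each linearly independent one, say $(b_1,\dots,b_i)$ with span $V$:
>
> 1. List $(V,y^1)$.
> 2. For all integers $\nu_1,\dots,\nu_i\in[-3L,3L]$, form the norm in which the vectors $2^{\nu_l}b_l$ are orthonormal. For every member of $\mathcal N_V$ that is $K$-close to it, list $(S,y^1)$, where $S$ is the member's sector containing $x^1$.
>
> Pad the list with copies of $(\mathcal X^d,y^1)$ to a fixed length $O(L^d)$.

Every listed set contains $x^1$, so no witness of positive probability refutes the target. The proof of the next lemma uses the outlier removal argument of Blum et al. (1998) and Dunagan and Vempala (2004), applied after normalizing the points by the half-space to be refuted.

**Lemma 11** *If $h_a$ has error more than $\alpha$, then some fixed witness refutes $h_a$ and is listed with probability $\Omega(L^{1-d})$.*

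**Proof** By Cramer's rule, we may represent $h_a$ on the grid by an integer vector $a$ with entries $N^{O(1)}$. Split its errors into three sets by the sign of $\langle a,x\rangle$, and let $R$ be the heaviest. Its examples have a common label $y$ and nonzero points. Take $V$ and $R'$ from Lemma 7, and let $i=\dim V$.

If the sign is zero, then $V\subseteq a^\perp$ and $i\le d-1$. With constant probability the first $i$ examples lie in $R'$ and span $V$. The witness $(V,y)$ is then listed, and it refutes $h_a$.

Otherwise put $\bar x=x/|\langle a,x\rangle|$ and $\gamma=D(R')/(2L)$. We maintain a set $R''\subseteq R'$ and a Euclidean norm on $V$ with $\|\bar x\|\le1$ on $R''$. Start with $R''=R'$ and the norm $\|\cdot\|_2/(dX)$. Suppose some linear functional $v$ of norm one violates

$$D\{(x,y)\in R'':|v(\bar x)|\ge\rho\}\ge\gamma.\tag{3}$$

Delete the examples counted in (3), and pass to the norm whose square is $16v(x)^2+(1-1/d)(\|x\|^2-v(x)^2)$. The remaining $\bar x$ stay in the unit ball, whose volume is multiplied by at most $\sqrt e/4<1/2$. The new norm is 4-close to the old one.

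After $L$ such steps, more than half of $R'$ would remain, so $R''$ would still span $V$. The unit ball would contain $i$ independent integer vectors divided by numbers of size $N^{O(1)}$, and hence have volume at least $N^{-O(1)}$. This is impossible for our choice of $L$. So the process stops earlier, and (3) holds for all $v$.

Apply (3) to the normalized functional $\langle a,\cdot\rangle$. Since $|\langle a,\bar x\rangle|=1$, we obtain $|\langle a,x\rangle|\le\|x\|/\rho$ on $V$. We also have $|\langle a,x\rangle|\ge\|x\|$ on $R''$. Fix a member of $\mathcal N_V$ that is 2-close to the final norm, and consider one of its sectors that meets $R''$. On the corresponding piece of the sphere, $|\langle a,\cdot\rangle|$ is at least $1/2$ at some point, and $\langle a,\cdot\rangle$ varies by less than $1/2$. So this sector, with label $y$, refutes $h_a$.

Let $t=\min(i,d-1)$. By (3), the following holds with probability at least $\gamma^t$. The first $t$ examples lie in $R''$, and each $\bar x^l$ is at distance at least $\rho$ from the span of the earlier ones, with $e_1$ included in this span when $i=d$.

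In that event, rescale the resulting basis of $V$ by powers of two so that its vectors have norms in $[1,2)$. The exponents lie in $[-3L,3L]$, because the final norm is $4^L$-close to the initial one. The rescaled basis has determinant at least $\rho^d$ in absolute value, with respect to the final norm. So the norm it defines is $O(1)$-close to the final norm, and $K$-close to our fixed member. Algorithm 2 therefore lists a refuting sector of this member. The member has $O(1)$ sectors, which proves the lemma. ■

**Theorem 12** *For fixed $d$ and $\alpha$, there is a one-round reduction of arity $d-1$ and size $O(\log^{3d}N)$ that $\alpha$-learns half-spaces and outputs a half-space.*

**Proof** Number all witnesses, and let $f_q$ be the number of the $q$-th witness listed by a block. Compute $Net(f_q,\tau)$ for all $q$, where $\tau$ is a small constant multiple of $L^{1-2d}$. Keep every witness that occurs more than three times in some net. By Lemma 3(ii), each kept witness has positive probability, so none refutes the target.

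The witness of Lemma 11 appears at some fixed position with probability $\Omega(L^{1-2d})$, which exceeds $6\tau$. Hence it is kept. Any half-space that no kept witness refutes is therefore a valid output. ■

### 3.3. Learning With Smaller Blocks

We now turn to $k\le d-2$. The hard distribution lives on a very thin slab around a random hyperplane. We show that $k+1$ examples cannot detect small displacements of the slab, even when each example is displaced differently. A second moment argument then shows that one round reveals only $O(\log n)$ further digits of each weight.

Until the end of Theorem 16, we assume

$$1\le k\le d-2,\qquad d\log N\le n\le N^{1/120},\qquad 1\le r\le\frac{d\log N}{2000\log n}.\tag{4}$$

In particular, $n\ge4$ and $d,r\le n$. Set

$$m=d-1,\quad Y=\lfloor\sqrt X\rfloor,\quad M=2Y+1,\quad \eta=n^{-50},\quad\theta=\eta^{r+1},$$

and let $U=\{Y\}\times\{-Y,\dots,Y\}^{m-1}$. Note that $M\ge\sqrt N\ge n^{60}$.

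Split $\{-Y,\dots,Y\}$ into intervals of between $\sqrt M$ and $4\sqrt M$ integers. Their products partition $U$ into *boxes*. Every box $B$ has $|B|\ge N^{(d-2)/4}\ge N^{d/12}$, so (4) gives

$$\theta|B|\ge n^{40}.\tag{5}$$

Call $k+1$ points of $U$ *good* if the matrix with these rows has all its $k+1$ singular values at least $n^{-25}Y$.

**Lemma 13** *Draw $k+1$ independent uniform points of $U$. With probability at least $1-n^{-21}$, every tuple of points from the same respective boxes is good.*

**Proof** Write the points as $(Y,\xi_l)$, and let $\lambda=n^{-23}Y$. Since $k\le m-1$, the $k$ points other than $\xi_l$ lie on an affine hyperplane of $\mathbb R^{m-1}$. This is the step that needs $k\le d-2$.

The unit normal of this hyperplane has a coordinate of absolute value at least $1/\sqrt d$. So $\xi_l$ is within distance $\lambda$ of it with probability at most $(2\lambda\sqrt d+1)/M\le n^{-22}$. Suppose this happens for no $l$. The affine function that vanishes on the hyperplane and equals $1$ at $\xi_l$ has the form $\langle v_l,(Y,\xi)\rangle$ with $\|v_l\|_2\le\sqrt m/\lambda$. The vectors $v_l$ form a right inverse of norm at most $n/\lambda$, so all singular values are at least $n^{-24}Y$. Moving the points within their boxes changes the matrix by at most $4n\sqrt M\le n^{-27}Y$ in norm. ■

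An *offset* is a function $\psi:U\times\{-1,1\}\to\mathbb R$. For $b\in\mathbb R^m$, let $\mu_b^\psi$ give weight $1/(2\theta|U|)$ to every example $((x,j),y)$ with $x\in U$, $j\in\mathbb Z$ and

$$\langle b,x\rangle+\psi(x,y)-j\in[0,\theta).$$

Let $Z_b^\psi$ be its total weight, and let $D_b^\psi=\mu_b^\psi/Z_b^\psi$. If $Z_b^\psi=0$, let $D_b^\psi$ be the point mass at the origin with label $1$. Define $\psi_0(x,1)=0$ and $\psi_0(x,-1)=\theta$, and write $D_b=D_b^{\psi_0}$. This distribution is realized by $h_{(b,-1)}$.

Draw $w_1,\dots,w_{r+1}$ independently, with $w_t$ uniform on $[0,\eta^{t-1})^m$. Put $a_t=w_1+\dots+w_t$, with $a_0=0$, and $a=a_{r+1}$. The hard distribution is $D_a$.

Call an offset *$t$-small* if $|\psi|\le3mY\eta^t$. Then $D_a=D_{a_t}^\psi$ for the $t$-small offset $\psi=\psi_0+\langle a-a_t,x\rangle$, which depends only on $w_{t+1},\dots,w_{r+1}$. All examples considered below lie in $\mathcal Z$, since $|j|\le2mY+Y+1\le X$.

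We use one fact repeatedly. For $t\ge1$, the vector $a_t$ is uniform modulo $\mathbb Z^m$. So for linearly independent integer vectors $x^l$, the numbers $\langle a_t,x^l\rangle$ are independent and uniform modulo $1$.

**Lemma 14** *Fix $1\le t\le r+1$ and $t$-small offsets $\Psi=(\psi_1,\dots,\psi_{k+1})$. Given $a_t$, draw $z_l\sim D_{a_t}^{\psi_l}$ independently. The laws of $(w_1,\dots,w_{t-1},z_1,\dots,z_{k+1})$ for any two choices of $\Psi$ are within $n^{-16}$ in $\ell_1$ distance.*

**Proof** Let $P_\Psi$ be the law of $(w_1,\dots,w_t,z_1,\dots,z_{k+1})$. A bar over a measure will mean that $w_t$ is integrated out. Let $G$ be the event that the $x$-parts of the examples are good.

*Step 1: $G$ is likely.* Distinct points of $U$ are linearly independent. So, for a fixed offset $\psi$, box $B$ and label, the number of examples over $B$ in the support of $\mu_{a_t}^\psi$ has mean $\theta|B|$ and variance at most $\theta|B|$. By (5),

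$$\Delta_\psi=\sum_B\Big|\mu_{a_t}^\psi(x\in B)-\frac{|B|}{|U|}\Big|\qquad\text{satisfies}\qquad\mathbb E\,\Delta_\psi\le n^{-20}.$$

We have $|Z_{a_t}^\psi-1|\le\Delta_\psi$. Also, the box of an example from $D_{a_t}^\psi$ is within total variation distance $\Delta_\psi$ of the box of a uniform point. Lemma 13 now gives $P_\Psi(G^c)\le n^{-21}+n^{-19}$.

*Step 2: removing the normalization.* Let $Q_\Psi$ have density $\mathbf 1_G\prod_lZ_{a_t}^{\psi_l}$ with respect to $P_\Psi$. Given $a_t$, it assigns weight $\prod_l\mu_{a_t}^{\psi_l}(z_l)$ to each tuple in $G$. Good points are linearly independent, so each choice of good points and labels has total weight exactly $(2|U|)^{-k-1}$. Hence $Q_\Psi$ has total weight at most $1$. Moreover,

$$\|(P_\Psi-Q_\Psi)_+\|_1\le P_\Psi(G^c)+\sum_l\mathbb E|Z_{a_t}^{\psi_l}-1|\le n^{-18}.$$

Together these give $\|P_\Psi-Q_\Psi\|_1\le2n^{-18}$.

*Step 3: absorbing the offsets.* Let $\sigma=\eta^{t-1}$ and $\beta=n^{-22}$. Fix $w_1,\dots,w_{t-1}$ and a tuple in $G$, with $x$-parts $x^l$ and labels $y^l$. Goodness gives a vector $v$ with $\langle v,x^l\rangle=\psi_l(x^l,y^l)$ for all $l$ and

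$$\|v\|_2\le\sqrt{k+1}\cdot3m\eta^tn^{25}\le\beta\sigma.$$

Writing $0$ for the zero offset, we have $\mu_b^{\psi_l}(z_l)=\mu^0_{b+v}(z_l)$ for every $b$. Let $J=[\beta\sigma,(1-\beta)\sigma)^m$. The conditional weight of our tuple under $\bar Q_\Psi$ is

$$\sigma^{-m}\int_{[0,\sigma)^m+v}\prod_l\mu^0_{a_{t-1}+w}(z_l)\,dw\ \ge\ \sigma^{-m}\int_J\prod_l\mu^0_{a_{t-1}+w}(z_l)\,dw.$$

Thus $\bar Q_\Psi\ge\bar Q^\circ$, where $Q^\circ$ is the restriction of $Q_{(0,\dots,0)}$ to $w_t\in J$. By Step 2, $Q^\circ$ has total weight at least $1-2m\beta-n^{-18}$. Therefore

$$\|\bar P_\Psi-\bar Q^\circ\|_1\le3n^{-18}+2m\beta\le n^{-16}/2.$$

Since $\bar Q^\circ$ does not depend on $\Psi$, the lemma follows. ■

Next we replace the examples of a block one at a time, as Blum et al. (2003) and Feldman and Ghazi (2017) do. Squaring each difference costs only one extra example.

**Lemma 15** *Let $\phi:\mathcal Z^k\to[-1,1]$ be determined by $w_1,\dots,w_{t-1}$ and independent coins. Let $\psi,\psi'$ be $t$-small offsets determined by $w_{t+1},\dots,w_{r+1}$. Then*

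$$\mathbb E\big|(D_{a_t}^\psi)^k[\phi]-(D_{a_t}^{\psi'})^k[\phi]\big|\le n^{-6}.$$

**Proof** Condition on the coins and the offsets. Change the offset in one position at a time. Each of the $k$ differences is an average, over the other $k-1$ examples $\mathbf z$, of

$$H=D_{a_t}^\psi[\phi(\cdot,\mathbf z)]-D_{a_t}^{\psi'}[\phi(\cdot,\mathbf z)].$$

Expanding $\mathbb EH^2$ gives four terms, two with each sign. Each is the mean of $\phi(z,\mathbf z)\phi(z',\mathbf z)$ under one of the laws in Lemma 14. Hence $\mathbb EH^2\le2n^{-16}$, and the total is at most $k\sqrt2\,n^{-8}\le n^{-6}$. ■

**Theorem 16** *Under (4), no reduction and no $1$-private protocol of arity $k$, size $n$ and $r$ rounds can $(1/4)$-learn half-spaces.*

**Proof** Fix the coins of the reduction, or the public coins of the protocol. We compare the run on $D_a$ with an *ideal run*, in which round $t$ is generated from $D_{a_t}$. Everything before round $t$ of the ideal run depends only on $w_1,\dots,w_{t-1}$ and independent coins.

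*The ideal run fails.* Let $h$ be its output. Apply Lemma 15 with $t=r+1$, with the offsets $\psi_0(x,y)$ and $\psi_0(x,-y)$, and with $\phi$ equal to the label of the first example times the prediction of $h$ on it. The second distribution is $D_a$ with its labels flipped, unless $Z_a^{\psi_0}=0$. That exception has probability at most $n^{-20}$. So the error of $h$ satisfies $\mathbb E|1-2\,\mathrm{err}_{D_a}(h)|\le n^{-6}$, and it is at most $1/4$ with probability at most $2n^{-6}$.

*Reductions.* The ideal run answers a query $f$ of round $t$ with an exact quantile under $D_{a_t}^k$. Arrange the at most $(2N^d)^k$ values of $f$ in a binary tree of intervals, with at most $n^2$ levels. Let $\delta_I$ be the difference between the probabilities of $f\in I$ under $D_a^k$ and $D_{a_t}^k$. On one level, independent random signs $\chi_I$ satisfy

$$\max_I|\delta_I|\le\mathbb E_\chi\Big|\sum_I\chi_I\delta_I\Big|.$$

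By Lemma 15, the right side has mean at most $n^{-6}$. An initial segment of the values uses at most one interval per level. So the largest gap between the two distribution functions has mean at most $n^{-4}$, and the ideal answer is invalid for $D_a$ with probability at most $n^{-3}$.

All answers are therefore valid except with probability $rn\cdot n^{-3}\le1/4$. Outside this event, an oracle that gives the ideal answer whenever it is valid reproduces the ideal run.

*Protocols.* Fix a transcript $T$ of the rounds before $t$, and a user. Let $\pi(o\mid z)$ be the probability that she sends her messages in $T$ and then $o$, when her block is $z$ and the others send their messages in $T$. The probability of a transcript factors over the users. So, given $T$ and the data distribution $D$, the next messages are independent, and hers has law proportional to $D^k[\pi(o\mid\cdot)]$. The ideal run uses this law with $D=D_{a_t}$.

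Fix a reference block $z_0$. Let $\pi_0$ be the distribution proportional to $\pi(\cdot\mid z_0)$, and put $\phi_o(z)=\pi(o\mid z)/\pi(o\mid z_0)$ on its support. Privacy gives $\phi_o\in[1/e,e]$. Her law is proportional to $\pi_0(o)D^k[\phi_o]$, with normalizing sum at least $1/e$. The total variation distance between her real and ideal laws is thus at most

$$e\sum_o\pi_0(o)\big|D_a^k[\phi_o]-D_{a_t}^k[\phi_o]\big|.$$

By Lemma 15, this has mean at most $e^2n^{-6}$ along the ideal run. So the two runs can be coupled to agree except with probability $rn\cdot e^2n^{-6}\le1/4$.

In both models the success probability, averaged over $w_1,\dots,w_{r+1}$, is at most $1/4+2n^{-6}<2/3$. ■

For fixed $d$, a simple reduction of arity one matches this bound.

**Theorem 17** *Fix $d$ and $\alpha$. For large $N$ and every $n\ge\log^3N$, there is a reduction of arity $1$ and size $n$ that $\alpha$-learns half-spaces in $O(1+\log N/\log n)$ rounds.*

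**Proof** Let $b=\lfloor n^{1/(4d)}\rfloor$. Give the origin label $1$, and let $P$ be the set of points still unlabeled. In each round, choose a basis of $\mathrm{span}(P)$ from $P$ whose parallelepiped has maximum volume. In this basis, $P\subseteq[-1,1]^i$, where $i$ is the dimension of the span.

Split this cube into cubes of side $1/b$. Use Lemma 3(ii) to estimate the mass of each label on the part of $P$ in each cube. If some label has estimate at most $3\tau$, give those points the opposite label and remove them from $P$. This adds error at most $6\tau$ per cube.

Every remaining cube contains both labels, so it meets the target hyperplane. The remaining points are thus within distance $\sqrt i/b$ of a hyperplane through the origin. Any $i$ of them have determinant at most $d^d/b$ in absolute value in the current basis. Hence, in each round, either the dimension drops or the maximum volume shrinks by a factor of at least $b/d^d$.

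Independent grid points span a volume between $1$ and $(dX)^d$. So $P$ is empty after $r=O(1+\log N/\log n)$ rounds. Taking $1/\tau=\lceil6r(2b)^d/\alpha\rceil$ gives error at most $\alpha$ and size $O(r^2n^{1/4})\le n$. ■

Combining Lemma 5 with Theorems 12, 16 and 17 gives the transition for local privacy.

**Corollary 18** *Fix $d\ge3$, $k\ge1$, $\alpha\le1/4$, $\epsilon\le1$ and a sufficiently large constant $c$. Consider $\epsilon$-private protocols with $\lceil\log^cN\rceil$ users, each holding $k$ examples. As $N\to\infty$, the least number of rounds needed to $\alpha$-learn half-spaces over $\mathcal X^d$ is*

$$1\quad\text{if }k\ge d-1,\qquad\qquad\Theta\Big(\frac{\log N}{\log\log N}\Big)\quad\text{if }k\le d-2.$$

## 4. Conclusion

Half-spaces over $\mathcal X^d$ reduce to a number of threshold problems independent of $|\mathcal X|$, with tolerance also independent of $|\mathcal X|$, exactly when each problem may combine $d-1$ examples. Below this arity, extra examples save at most a constant factor in rounds for fixed $d$. In particular, for $d\ge3$, no choice of angles or other functions of single examples gives a reduction of bounded size.

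Two questions remain. The size in Theorem 10 is exponential in a polynomial of $d$, and we do not know whether arity $d-1$ allows size $\mathrm{poly}(d)$. We also do not know whether one round and a size independent of $|\mathcal X|$ can be achieved together.
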